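# On the Sample Complexity of Multi-View Active Learning: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhou (2008) proved that, under α-*expansion* and a stability condition on the learners, multi-view active learning reaches error rate $\epsilon$ with $\widetilde O(\log\frac1\epsilon)$ labels. Their proof imports the VC bound for consistent learners and applies it in every round. In this paper we give a short proof of their theorem, with the same constants, that imports nothing. We first obtain the sampling bound by counting the $k$-element sets that a hypothesis class cuts out of $m+k$ random points, which needs no concentration inequality. We then deduce the theorem from two linear inequalities. Finally, we show that the stability condition cannot be dropped.

## 1. Introduction

Labels are often the most costly part of a learning task, and an active learner economizes by choosing which ones to request. When every example has two sufficient descriptions, or *views* (Blum & Mitchell, 1998), there is a natural choice: train a classifier in each view and query the examples on which the two disagree. This is *co-testing* (Muslea et al., 2006).

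Wang and Zhou (2008) analyzed this strategy in the realizable case. Adapting the expansion assumption of Balcan et al. (2005), they showed that each round reduces an upper bound on the error by a constant factor. They later treated the non-realizable case, with modified assumptions and a longer argument (Wang & Zhou, 2010). Both analyses quote a VC sample bound, which does the probabilistic work.

The standard proof of the realizable VC bound is *double sampling* (Vapnik & Chervonenkis, 1971; Haussler & Welzl, 1987; Blumer et al., 1989), and it has three stages. A binomial tail estimate shows that a large set missed by one sample is probably hit many times by a second sample. A random exchange of points between the samples bounds the probability of this event. The resulting inequality, in which the sample size occurs both polynomially and exponentially, is then solved for the sample size. Sharper constants come from also tuning the length of the second sample (Komlós et al., 1992; Shawe-Taylor et al., 1993).

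In this paper we replace these stages by one count. We ask that *all* of $k$ extra points fall in the missed set. This is unlikely, but its probability is simply a $k$-th power, and symmetry multiplies it by a binomial coefficient. Summing over $k$ gives a bound in closed form, into which the batch size of Wang and Zhou (2008) can be substituted directly.

Several ingredients are borrowed. Extra points and symmetry go back to Vapnik and Chervonenkis (1971), and the case $k=1$ is the leave-one-out symmetry used by Haussler et al. (1994). Rawal and Zhivotovskiy (2026) also consider several fresh points that all lie in an error set, although they take the classical VC bound as an input. The quantity we track across rounds and its recursion are those of Wang and Zhou (2008), and we only shorten their treatment. Our main contribution is the counting proof of Lemma 2, of which we know no earlier appearance.

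Section 2 describes the setting and proves the sampling bound. Section 3 proves the theorem and examines its assumptions, and Section 4 concludes.

## 2. Preliminaries

An example is a pair $x=(x_1,x_2)$ drawn from a distribution $\mathbb D$ on $X\subseteq X_1\times X_2$, and $Pr(\cdot)$ denotes mass under $\mathbb D$. Either view determines the label $c_1(x_1)=c_2(x_2)\in\{-1,1\}$. View $j$ has a hypothesis class $\mathcal H_j$, and the *error set* of $h\in\mathcal H_j$ is $\{x\in X: h(x_j)\ne c_j(x_j)\}$. If these error sets shatter some examples, then $\mathcal H_j$ shatters their $j$-th views. Hence the error sets have VC-dimension at most $VC(\mathcal H_j)$. We make the usual measurability assumptions.

Table 1 gives the procedure. As in the analysis of Wang and Zhou (2008), the unlabeled pool is unlimited, so random contention points are independent draws from $\mathbb D$ conditioned on the contention region.

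> **Input:** a number of rounds $s$ and batch sizes $m_0,\dots,m_s$.
>
> **Process:** Start with $\mathcal L=\emptyset$ and $Q_{-1}=X$. For $i=0,\dots,s$:
>
> 1. Query $m_i$ independent draws from $\mathbb D(\cdot\mid Q_{i-1})$ and add them to $\mathcal L$. Skip this step if $Pr(Q_{i-1})=0$.
> 2. Choose $h_1^i\in\mathcal H_1$ and $h_2^i\in\mathcal H_2$ consistent with $\mathcal L$.
> 3. Let $Q_i=\{x: h_1^i(x_1)\neq h_2^i(x_2)\}$.
>
> **Output:** the classifier that follows $h_1^s$ and $h_2^s$ where they agree and tosses a fair coin elsewhere.

*Table 1.* Paradigm 1 of Wang and Zhou (2008)

We state their expansion assumption in terms of error sets.

**Definition 1** *$\mathbb D$ is α-expanding with respect to $\mathcal H_1\times\mathcal H_2$ if the error sets $A_1,A_2$ of any $h_1\in\mathcal H_1$ and $h_2\in\mathcal H_2$ satisfy*

$$Pr(A_1\triangle A_2)\ge\alpha\min\big[Pr(A_1\cap A_2),\;1-Pr(A_1\cup A_2)\big].$$

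The first lemma is a convenient form of the bound of Sauer (1972) and Shelah (1972). We include the usual induction.

**Lemma 1** *If a family $\mathcal T$ of subsets of $\{1,\dots,n\}$ has VC-dimension at most $V$, then $|\mathcal T|\le t^{-V}(1+t)^n$ for all $0<t\le1$.*

**Proof.** If $n=0$ or $V=0$, then $|\mathcal T|\le1$. Otherwise let $\mathcal T_0=\{I\in\mathcal T:n\notin I\}$ and $\mathcal T_1=\{I\setminus\{n\}:n\in I\in\mathcal T\}$. Their union has dimension at most $V$. Their intersection has dimension at most $V-1$, since adding $n$ to a set it shatters gives a set shattered by $\mathcal T$. By induction on $n$,

$$|\mathcal T|=|\mathcal T_0\cup\mathcal T_1|+|\mathcal T_0\cap\mathcal T_1|\le(t^{-V}+t^{1-V})(1+t)^{n-1}=t^{-V}(1+t)^n.\qquad\square$$

**Lemma 2** *Let $\mathcal F$ be a family of sets of VC-dimension at most $V$, let $P$ be a distribution, and let $0<\eta\le1$. Let $p$ be the probability that some $A\in\mathcal F$ with $P(A)>\eta$ contains none of $m$ independent draws from $P$. Then*

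$$p\le4\,(4/\eta)^V(1-\eta/2)^m .$$

**Proof.** Fix $k\ge0$ and draw $x^1,\dots,x^{m+k}$ independently from $P$. Call the index set $\{l:x^l\in A\}$ the *trace* of $A\in\mathcal F$. The traces form a family of VC-dimension at most $V$.

With probability $p$, the first $m$ points miss a member of $\mathcal F$ of mass greater than $\eta$. Given these points, fix such a member. The last $k$ points all fall in it with probability at least $\eta^k$. So the last $k$ indices form a trace with probability at least $p\eta^k$, and by symmetry so does every set of $k$ indices. Bounding the expected number of traces by Lemma 1 gives

$$\binom{m+k}{k}\,p\,\eta^k\;\le\;t^{-V}(1+t)^{m+k}.\tag{1}$$

Take $t=\eta/4$ and put $z=3t/(1+t)<1$. Then Eq. 1 reads

$$p\binom{m+k}{k}z^k\le t^{-V}(1+t)^m\,(3/4)^k .$$

Summing over $k\ge0$ with the binomial series gives $p\,(1-z)^{-m-1}\le4t^{-V}(1+t)^m$. The lemma follows because $(1-z)(1+t)=1-\eta/2$. □

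## 3. Sample Complexity of Multi-View Active Learning

Let $A_j^i$ be the error set of $h_j^i$, and let $E_i=A_1^i\cup A_2^i$. Since labels are binary, the contention region is $Q_i=A_1^i\triangle A_2^i\subseteq E_i$.

Wang and Zhou (2008) work under a standing assumption, their Eq. 2, that retraining spoils little of the region where both classifiers were right. We call it the *stability condition*. With its denominator cleared, it says

$$Pr(A_j^{i+1}\setminus E_i)\le\frac{\alpha}{16}\,Pr(Q_i)\qquad(j=1,2;\ 0\le i<s).\tag{2}$$

Their main theorem is the following.

**Theorem 1** *Let $\mathbb D$ be α-expanding with respect to $\mathcal H_1\times\mathcal H_2$, where $0<\alpha<4$, and suppose that Eq. 2 holds. Let $\epsilon,\delta\in(0,1)$, and let $s\ge0$ and $m_0,\dots,m_s$ be integers with*

$$s\ge\frac{\log\frac{\alpha}{8\epsilon}}{\log\frac1C},\qquad m_i\ge\frac{16}{\alpha}\Big(4V\log\frac{16}{\alpha}+2\log\frac{8(s+1)}{\delta}\Big).$$

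*Then, with probability at least $1-\delta$, the output of Paradigm 1 has error rate at most $\epsilon$.*

*Here $V=\max[VC(\mathcal H_1),VC(\mathcal H_2)]$ and $C=\frac{\alpha/4+1/\alpha}{1+1/\alpha}$.*

**Proof.** Put $\eta=\alpha/16<1/4$, $e_i=Pr(E_i)$ and $q_i=Pr(Q_i)$. Given the earlier rounds, batch $i$ is an independent sample from $\mathbb D(\cdot\mid Q_{i-1})$, and by consistency it misses $A_j^i$. By Lemma 2, the inequality

$$Pr(A_j^i\cap Q_{i-1})\le\eta\,q_{i-1},\tag{3}$$

which is trivial if $q_{i-1}=0$, fails with probability at most

$$4(4/\eta)^V(1-\eta/2)^{m_i}\le4\eta^{-2V}e^{-\eta m_i/2}\le\frac{\delta}{2(s+1)}.$$

So with probability at least $1-\delta$, Eq. 3 holds for both views and all $0\le i\le s$. Assume that it does. In particular, $e_0\le2\eta=\alpha/8$.

Outside $E_i\setminus Q_i$, each of the two classifiers of round $i+1$ errs on mass at most $2\eta q_i$, by Eqs. 2 and 3. Hence

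$$e_{i+1}\le(e_i-q_i)+4\eta q_i=e_i-(1-\alpha/4)\,q_i.\tag{4}$$

Thus $e_i\le e_0<1/2$ throughout, so expansion gives $q_i\ge\alpha(e_i-q_i)$, that is,

$$q_i\ge\frac{\alpha}{1+\alpha}\,e_i.\tag{5}$$

Eqs. 4 and 5 yield $e_{i+1}\le\frac{1+\alpha^2/4}{1+\alpha}\,e_i=Ce_i$. The output can err only on $E_s$, and $e_s\le C^s\alpha/8\le\epsilon$. □

With the least admissible $s$ and $m_i$, and with $\alpha$, $V$ and $\delta$ fixed, Paradigm 1 uses $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ labels. Our logarithms are natural. Reading them in base 2 leaves $s$ unchanged and enlarges $m_i$, so that reading is covered too. The original proof takes $\alpha\le1$, while the one above covers every $\alpha>0$ for which $C<1$.

It is worth comparing Lemma 2 with the classical bound $2(2em/V)^V2^{-\eta m/2}$ (Blumer et al., 1989). At the batch size of Theorem 1, in either base, that bound exceeds the required $\delta/(2(s+1))$ once $\delta$ is small. Lemma 2 has no polynomial factor in $m$, which is why the stated constants follow by substitution.

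The stability condition appears just before the theorem in Wang and Zhou (2008) and is used in its proof, but it is not repeated in the statement. The next result, which plays no part in the proof above, shows that it must be counted among the hypotheses.

**Theorem 2** *For every $0<\alpha<4$ and $0<\delta<1$, Theorem 1 becomes false if Eq. 2 is omitted.*

**Proof.** Let $\mathbb D$ be uniform on $\{(a,a):1\le a\le N\}$, with all labels $-1$. Let $\mathcal H_1=\{c_1,g_1,\dots,g_N\}$, where $g_a$ is positive only at $a$, and let $\mathcal H_2=\{c_2\}$. Then $V=1$, and expansion holds because the second view never errs. Take $\epsilon=1/(3N)$ and the least admissible $s$ and $m_i$. Since $m_0+s=O(\log N)$, we can choose $N>m_0+s$.

Let the first learner return some $g_a$ with $(a,a)\notin\mathcal L$. The next batch then consists of copies of $(a,a)$. So $\mathcal L$ never holds more than $m_0+s$ distinct examples, and such a choice is available in every round. The output always has error rate $1/(2N)>\epsilon$. □

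## 4. Conclusion

We have proved the sample complexity theorem of Wang and Zhou (2008) from first principles, with its original procedure, assumptions and constants. The sampling argument reduces to the count in Eq. 1. The multi-view argument reduces to Eqs. 4 and 5: each round lowers the error mass by a fixed fraction of the contention mass, and the contention mass is at least a fixed fraction of the error mass. The count relies on the error sets missing the sample entirely, and we leave open whether a similar argument can shorten the non-realizable analysis.

## References

Balcan, M.-F., Blum, A., & Yang, K. (2005). Co-training and expansion: Towards bridging theory and practice. *Advances in Neural Information Processing Systems 17*, 89–96.

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *Proceedings of the 11th Annual Conference on Computational Learning Theory*, 92–100.

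Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*, 929–965.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, *115*, 248–292.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, *2*, 127–151.

Komlós, J., Pach, J., & Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, *7*, 163–173.

Muslea, I., Minton, S., & Knoblock, C. A. (2006). Active learning with multiple views. *Journal of Artificial Intelligence Research*, *27*, 203–233.

Rawal, D., & Zhivotovskiy, N. (2026). Majority-of-three is optimal. arXiv:2606.13614.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*, 145–147.

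Shawe-Taylor, J., Anthony, M., & Biggs, N. L. (1993). Bounding sample size with the Vapnik-Chervonenkis dimension. *Discrete Applied Mathematics*, *42*, 65–73.

Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, *41*, 247–261.

Vapnik, V. N., & Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, *16*, 264–280.

Wang, W., & Zhou, Z.-H. (2008). On multi-view active learning and the combination with semi-supervised learning. *Proceedings of the 25th International Conference on Machine Learning*, 1152–1159.

Wang, W., & Zhou, Z.-H. (2010). Multi-view active learning in the non-realizable case. arXiv:1005.5581.
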